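\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vh}{\bm{h}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\vg}{\overline{\bm{g}}}

\title{MeCeFO Revisited: A Short Convergence Proof via a Single Smooth Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The fault-tolerant training algorithm MeCeFO continues through hardware failures by using approximate gradients. Hu et al.\ proved that, with momentum SGD, it retains the $\mathcal{O}(1/\sqrt{nT})$ rate for $n$ data-parallel ranks and $T$ iterations. Their proof couples a descent inequality with a recursion for the error between the momentum and the true gradient. We give a proof that needs no error recursion. It applies the smoothness inequality once, to a penalized objective, then completes one square and telescopes. This recovers the original theorem over its entire parameter range, with smaller constants and without its initial-momentum term. The same argument covers every momentum parameter in $[0,1)$ and improves the leading dependence on the gradient accuracy $\delta$ from $\delta^{-5/4}$ to $\delta^{-1}$.
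\end{abstract}

\section{Introduction}

A long training run on a large cluster must expect to lose some of its devices. MeCeFO, introduced by Hu et al.~\cite{hu2025}, hands the work of a lost device to a neighbor, which makes room for it by computing cheaper, inexact gradients. The optimizer then receives gradients that are both noisy and biased. The main theorem of \cite{hu2025} shows that momentum SGD still converges at the usual rate, provided that the squared relative error is at most $1-\delta$ for some $\delta>0$.

The original proof regards the momentum as an estimate of the current gradient. Most of its work goes into bounding the error of this estimate, which mixes bias, noise and the movement of the iterates. The bias alone can use up all but a $\delta$-fraction of the available descent. The other contributions must therefore be balanced with $\delta$-dependent weights, and the momentum parameter is required to be close to one.

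The theorem itself, however, says nothing about the accuracy of the momentum. This raises a question:
\begin{center}
\textit{Can the guarantee for MeCeFO be proved like that for plain SGD,\\ with one smoothness inequality and one telescoping sum?}
\end{center}

We show that it can. The contributions of this note are as follows.
\begin{itemize}[topsep=5pt,leftmargin=*]
\item We prove Theorem~1 of \cite{hu2025} from one short lemma. The only outside result used is the quadratic upper bound for smooth functions.
\item The same lemma gives a stronger theorem. It allows any momentum parameter in $[0,1)$, has no initial-momentum term, and depends more mildly on $\delta$.
\end{itemize}

\section{Preliminaries and related works}

\noindent\textbf{Smooth functions.} All norms are Euclidean. A function $\psi:\R^d\to\R$ is \emph{$K$-smooth} if its gradient is $K$-Lipschitz. Integrating the gradient along a segment gives the standard bound \cite[Lemma~1.2.3]{nesterov2004}
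\begin{equation}\label{eq:smooth}
\psi(\vy)\le\psi(\vx)+\langle\nabla\psi(\vx),\vy-\vx\rangle+\frac K2\|\vy-\vx\|^2\qquad\text{for all }\vx,\vy\in\R^d.
\end{equation}

\noindent\textbf{Momentum as a gradient estimate.} The only earlier proof of the MeCeFO theorem that we know is the one in \cite{hu2025}. Related momentum-error recursions appear in the analysis of subspace optimization by He et al.~\cite{he2024}. Beikmohammadi et al.~\cite{beik2024} put the momentum error into a potential function to treat general biased gradients. Their bound has a noise term that does not vanish with the learning rate, so it does not imply the theorem considered here.

\medskip
\noindent\textbf{Auxiliary iterates and potentials.} A classical change of variables turns a momentum step into an SGD step. It is used by Ghadimi et al.~\cite{ghadimi2015} for deterministic convex problems and in \cite{yang2016,liu2020,wang2026} for unbiased stochastic gradients. We use it unchanged. The form of our potential is also known. It is the merit function $f(\vz)+\zeta\|\vz-\vw\|^2$ of Qiu, Ma and Milzarek \cite{qiu2024window,qiu2024rr}, with a different weight $\zeta$. They apply it to unbiased gradients and to random reshuffling, and they control the distance term by a separate recursion. Defazio~\cite{defazio2020} uses a closely related three-term potential for unbiased gradients.

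\medskip
\noindent\textbf{Biased SGD.} Ajalloeian and Stich~\cite{ajalloeian2020} analyze SGD with relative bias and no momentum. Our treatment of the bias extends their device of writing an inner product in terms of squared norms. What we add to these ingredients is to apply \eqref{eq:smooth} to the whole potential at once, so that one square absorbs both the bias and the effect of momentum.

\section{Method}

We keep the notation of \cite{hu2025}. The objective is $f=\frac1n\sum_{i=1}^nf_i$, where $f_i(\vw)=\E_{\xi\sim\mathcal D_i}[F(\vw;\xi)]$ is the loss of rank $i$. At step $t$, each rank draws a sample $\xi_i^{(t)}\sim\mathcal D_i$, independently of the other ranks and of the past. Without failures, the optimizer would receive
\[
\vg_\star^{(t)}=\frac1n\sum_{i=1}^n\nabla F(\vw^{(t)};\xi_i^{(t)}).
\]
MeCeFO supplies an approximation $\vg^{(t)}$ instead. Starting from a given $\vw^{(0)}$ and $\vm^{(-1)}=\bm0$, momentum SGD with learning rate $\eta>0$ and momentum parameter $\beta_1$ performs
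\begin{equation}\label{eq:update}
\vm^{(t)}=\beta_1\vm^{(t-1)}+(1-\beta_1)\vg^{(t)},\qquad \vw^{(t+1)}=\vw^{(t)}-\eta\vm^{(t)}.
\end{equation}

\subsection{Proof overview}

Let $\vz^{(t)}$ be the point at which the weights would come to rest if all gradients from step $t$ onward were zero. This point moves by plain SGD steps $-\eta\vg^{(t)}$, but the gradients are evaluated at $\vw^{(t)}$, which lags behind it. We charge for this lag in the potential
\[
V_t=f(\vz^{(t)})+\frac L2\|\vz^{(t)}-\vw^{(t)}\|^2,
\]
where $L$ is the smoothness constant of $f$. Two observations show that $V_t$ decreases in expectation, up to a noise term.

\subsection{Key technique I: the potential as one smooth function}

The next value $V_{t+1}$ equals $\psi(\vz^{(t)}-\eta\vg^{(t)})$, where $\psi$ is $f$ plus a quadratic penalty centered at $\vw^{(t)}$. The penalty has zero gradient at its center, so $\nabla\psi(\vw^{(t)})=\nabla f(\vw^{(t)})$. Thus $\vg^{(t)}$ is exactly as good a gradient estimate for $\psi$ as it is for $f$. We can run the one-step analysis of SGD directly on $\psi$, and the lag needs no recursion of its own.

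\subsection{Key technique II: one square for bias and lag}

Let $\vh$ be the true gradient and $\vmu$ the mean of its estimate. The bias condition $\|\vmu-\vh\|^2\le(1-\delta)\|\vh\|^2$ can be rewritten as $2\langle\vh,\vmu\rangle\ge\delta\|\vh\|^2+\|\vmu\|^2$. The lag perturbs $\vh$ by a vector $\ve$ and so adds a cross term $2\langle\ve,\vmu\rangle$. We complete the square of this term with the spare $\|\vmu\|^2$. The small descent term $\delta\|\vh\|^2$ is left intact, so no $\delta$-dependent weight has to be chosen.

\section{Convergence analysis}

The hypotheses are Assumptions 1--3 of \cite{hu2025}. We write $\E_t$ for expectation conditional on everything determined before the samples of step $t$ are drawn.

\begin{assumption}[Objective]\label{asp:smooth}
The function $f:\R^d\to\R$ is $L$-smooth and bounded below.
\end{assumption}

\begin{assumption}[Sampling noise]\label{asp:noise}
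There is $\sigma>0$ such that, for every rank $i$ and every $\vw$,
\[
\E_{\xi\sim\mathcal D_i}[\nabla F(\vw;\xi)]=\nabla f_i(\vw),\qquad \E_{\xi\sim\mathcal D_i}[\|\nabla F(\vw;\xi)-\nabla f_i(\vw)\|^2]\le\sigma^2.
\]
\end{assumption}

\begin{assumption}[Relative error]\label{asp:error}
There is $\delta\in(0,1]$ such that, for $0\le t\le T-1$,
\[
\|\vg^{(t)}-\vg_\star^{(t)}\|^2\le(1-\delta)\|\vg_\star^{(t)}\|^2,\qquad
\|\E_t[\vg^{(t)}]-\nabla f(\vw^{(t)})\|^2\le(1-\delta)\|\nabla f(\vw^{(t)})\|^2.
\]
\end{assumption}

\noindent\textbf{Remark.} The iterates $\vw^{(0)},\dots,\vw^{(T)}$ do not depend on $\vg^{(T)}$. In the analysis we may therefore set $\vg^{(T)}=\vg_\star^{(T)}$, so that Assumption~\ref{asp:error} also holds at $t=T$.

\medskip
Put $\Delta:=f(\vw^{(0)})-\inf f$ and $\Delta_1:=\|\vm^{(0)}-\nabla f(\vw^{(0)})\|^2$. The result to be reproved is the following.

\begin{theorem}[Hu et al.\ {\cite[Theorem~1]{hu2025}}]\label{thm:original}
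Let Assumptions \ref{asp:smooth}--\ref{asp:error} hold, and let
\[
1-\frac{\delta}{24-12\delta}<\beta_1<1,\qquad \eta\le\min\left\{\frac1{2L},\sqrt{\frac{\delta(1-\beta_1)^2}{8L^2}}\right\}.
\]
Then the iterates \eqref{eq:update} satisfy
\[
\frac1{T+1}\sum_{t=0}^T\E[\|\nabla f(\vw^{(t)})\|^2]\le\frac{8\Delta}{\delta\eta(T+1)}+\frac{8\Delta_1}{\delta(1-\beta_1)(T+1)}+\frac{24(1-\beta_1)\sigma^2}{\delta n}.
\]
\end{theorem}

Our argument yields it in a stronger form. All proofs are in Appendix~\ref{app:proof}.

\begin{theorem}[Any momentum parameter]\label{thm:strong}
Let Assumptions \ref{asp:smooth}--\ref{asp:error} hold, and let
\begin{equation}\label{eq:step}
0\le\beta_1<1,\qquad \eta L\le\min\left\{\frac{1-\beta_1^2}{4},\frac{\delta}{16}\right\}.
\end{equation}
Then the iterates \eqref{eq:update} satisfy
\begin{equation}\label{eq:strong}
\frac1{T+1}\sum_{t=0}^T\E[\|\nabla f(\vw^{(t)})\|^2]\le\frac{4\Delta}{\delta\eta(T+1)}+\frac{16\eta L\sigma^2}{\delta n}.
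\end{equation}
\end{theorem}

\begin{corollary}\label{cor:rate}
Let Assumptions \ref{asp:smooth}--\ref{asp:error} hold with $\Delta>0$, and fix any $\beta_1\in[0,1)$. The learning rate
\[
\eta=\left(\frac{4L}{1-\beta_1^2}+\frac{16L}{\delta}+2\sqrt{\frac{L\sigma^2(T+1)}{n\Delta}}\right)^{-1}
\]
gives
\[
\frac1{T+1}\sum_{t=0}^T\E[\|\nabla f(\vw^{(t)})\|^2]\le\frac{16}{\delta}\sqrt{\frac{L\Delta\sigma^2}{n(T+1)}}+\frac{16L\Delta}{\delta(T+1)}\left(\frac1{1-\beta_1^2}+\frac4\delta\right).
\]
\end{corollary}

For fixed $\beta_1$, such as $0.9$, the two terms scale as $\delta^{-1}$ and $\delta^{-2}$. The corresponding terms in \cite[Corollary~1]{hu2025} scale as $\delta^{-5/4}$ and $\delta^{-5/2}$, and that result takes $\beta_1\to1$ as $T\to\infty$.

\section{Conclusions and limitations}

The convergence guarantee for MeCeFO follows from the one-step analysis of SGD, applied to a penalized objective. This removes the momentum-error recursion from the proof and the requirement $\beta_1\approx1$ from the statement. Like the original analysis, ours concerns momentum SGD rather than AdamW, and it takes Assumption~\ref{asp:error} as a hypothesis rather than deriving it from the design of MeCeFO. We make no claim that the constants or the powers of $\delta$ are optimal.

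\appendix

\section{Proof of Theorems \ref{thm:original} and \ref{thm:strong}}\label{app:proof}

Define the auxiliary iterate and the potential by
\[
\vz^{(t)}:=\vw^{(t)}-\frac{\eta\beta_1}{1-\beta_1}\vm^{(t-1)},\qquad V_t:=f(\vz^{(t)})+\frac L2\|\vz^{(t)}-\vw^{(t)}\|^2.
\]
The updates \eqref{eq:update} give $\vz^{(t+1)}=\vw^{(t)}-\frac{\eta}{1-\beta_1}\vm^{(t)}$, and hence
\begin{equation}\label{eq:z}
\vz^{(t+1)}=\vz^{(t)}-\eta\vg^{(t)},\qquad \vz^{(t+1)}-\vw^{(t+1)}=\beta_1(\vz^{(t+1)}-\vw^{(t)}).
\end{equation}

\begin{lemma}[One-step decrease]\label{lm:step}
If Assumptions \ref{asp:smooth}--\ref{asp:error} and \eqref{eq:step} hold, then for $0\le t\le T$,
\[
\E_t[V_{t+1}]\le V_t-\frac{\eta\delta}{4}\|\nabla f(\vw^{(t)})\|^2+\frac{4\eta^2L\sigma^2}{n}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:step}]
Drop the superscript $(t)$, and set
\[
\vh:=\nabla f(\vw),\qquad \vmu:=\E_t[\vg],\qquad \psi(\vx):=f(\vx)+\frac{\beta_1^2L}{2}\|\vx-\vw\|^2.
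\]
By \eqref{eq:z}, $V_{t+1}=\psi(\vz-\eta\vg)$. Since $\psi$ is $2L$-smooth, \eqref{eq:smooth} gives
\begin{equation}\label{eq:descent}
\E_t[V_{t+1}]\le\psi(\vz)-\eta\langle\nabla\psi(\vz),\vmu\rangle+\eta^2L\,\E_t[\|\vg\|^2].
\end{equation}
Since $\nabla\psi(\vw)=\vh$, the vector $\ve:=\nabla\psi(\vz)-\vh$ has norm at most $2L\|\vz-\vw\|$. With the second inequality of Assumption~\ref{asp:error}, this gives
\begin{equation}\label{eq:square}
2\langle\nabla\psi(\vz),\vmu\rangle=\|\vh\|^2-\|\vmu-\vh\|^2+\|\vmu+\ve\|^2-\|\ve\|^2\ge\delta\|\vh\|^2-4L^2\|\vz-\vw\|^2.
\end{equation}
The first inequality of Assumption~\ref{asp:error} gives $\|\vg\|\le2\|\vg_\star\|$. By Assumption~\ref{asp:noise} and the independence of the samples, it follows that
\begin{equation}\label{eq:moment}
\E_t[\|\vg\|^2]\le4\|\vh\|^2+4\sigma^2/n.
\end{equation}
Substituting \eqref{eq:square}, \eqref{eq:moment} and $\psi(\vz)=V_t-\frac L2(1-\beta_1^2)\|\vz-\vw\|^2$ into \eqref{eq:descent}, we get
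\[
\E_t[V_{t+1}]\le V_t-\frac L2(1-\beta_1^2-4\eta L)\|\vz-\vw\|^2-\frac\eta2(\delta-8\eta L)\|\vh\|^2+\frac{4\eta^2L\sigma^2}{n}.
\]
By \eqref{eq:step}, the first parenthesis is nonnegative and the second is at least $\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
By \eqref{eq:moment}, smoothness and induction, the iterates have finite second moments, so each $V_t$ is integrable. Take expectations in Lemma~\ref{lm:step} and sum over $t=0,\dots,T$. Since $V_0=f(\vw^{(0)})$ and $V_{T+1}\ge\inf f$,
\[
\frac{\eta\delta}{4}\sum_{t=0}^T\E[\|\nabla f(\vw^{(t)})\|^2]\le\Delta+(T+1)\frac{4\eta^2L\sigma^2}{n},
\]
which is \eqref{eq:strong}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:original}]
As $\delta\le1$, the hypotheses give $1-\beta_1<\delta/12$ and $\eta L\le(1-\beta_1)/\sqrt8\le\frac38(1-\beta_1)$. The last quantity is at most $\delta/32$, and it is at most $(1-\beta_1^2)/4$ because $\beta_1\ge1/2$. So \eqref{eq:step} holds, and the right-hand side of \eqref{eq:strong} is at most
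\[
\frac{4\Delta}{\delta\eta(T+1)}+\frac{6(1-\beta_1)\sigma^2}{\delta n}.
\]
This implies the stated bound, since $\Delta,\Delta_1\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
The chosen $\eta$ satisfies \eqref{eq:step}. Insert the value of $1/\eta$ in the first term of \eqref{eq:strong}, and use $\eta\le\frac12\sqrt{n\Delta/(L\sigma^2(T+1))}$ in the second.
\end{proof}

\section{Discussions}

\noindent\textbf{Comparison with the original proof.} The proof in \cite[Appendix~A]{hu2025} has a descent lemma for $f(\vw^{(t)})$ and a second lemma for $\|\vm^{(t)}-\nabla f(\vw^{(t)})\|^2$. The second lemma uses a bias--variance decomposition of $\vg^{(t)}$, Jensen's inequality, Young's inequality with weight $\delta(1-\beta_1)/2$, and a three-term estimate of the variance. Its recursion is summed separately and substituted into the summed descent inequality, where the accumulated gradient norms and step lengths must then be absorbed. The proof above has no counterpart of that lemma. Its three estimates \eqref{eq:descent}--\eqref{eq:moment} are the smoothness, inner-product and second-moment bounds that one already uses for biased SGD without momentum.

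\medskip
\noindent\textbf{Other initializations of the momentum.} The algorithm in \cite{hu2025} starts from $\vm^{(-1)}=\bm0$, and for this choice we have shown that the term $\Delta_1$ is unnecessary. The original proof also applies to an arbitrary square-integrable $\vm^{(0)}$ determined before step $1$, with $\E[\Delta_1]$ in place of $\Delta_1$. So does ours. Lemma~\ref{lm:step} is unchanged for $t\ge1$. For $t=0$, let $s:=\eta/(1-\beta_1)$ and $\vh:=\nabla f(\vw^{(0)})$, and let $\psi$ be as in the lemma. Then $V_1=\psi(\vw^{(0)}-s\vm^{(0)})$, and $sL\le1/2$ by \eqref{eq:step}. Hence \eqref{eq:smooth} gives
\[
V_1\le f(\vw^{(0)})-s\langle\vh,\vm^{(0)}\rangle+\frac s2\|\vm^{(0)}\|^2=f(\vw^{(0)})-\frac s2\|\vh\|^2+\frac s2\Delta_1.
\]
Since $s/2\ge\eta\delta/4$, this can replace the step $t=0$ of the telescoping sum. The result is \eqref{eq:strong} with the additional term
\[
\frac{2\,\E[\Delta_1]}{\delta(1-\beta_1)(T+1)},
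\]
which is one quarter of the corresponding term in Theorem~\ref{thm:original}.

\end{document}
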